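\documentclass[pre,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The scale of chaos in temperature in the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that in the spin-glass phase of the Sherrington-Kirkpatrick model
with $N$ spins, chaos sets in at temperature differences of order $N^{-1/2}$.
Consider the probability that two systems at inverse temperatures $\beta$ and
$\beta+\delta$ have an overlap above a fixed small value. On average over
$\beta$ in any interval, minus its logarithm is of order $1+N\delta^2$,
uniformly in $0\le\delta\le1$. Every interval contains of order $\sqrt N$
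mutually chaotic temperatures, and no more. The sample-to-sample variance of
the internal energy, averaged over the interval, is of order $N$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the size dependence of chaos in temperature in the
Sherrington-Kirkpatrick (SK) model. Equilibrium configurations at two fixed,
different temperatures become orthogonal as $N\to\infty$. How far must the
temperature of a sample of $N$ spins be moved for this to happen?

Let $J$ be a standard Gaussian vector in $\mathbb R^{N\times N}$. For
$\sigma\in\{-1,1\}^N$ put
\[
H(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j,\qquad
G_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta},\qquad
R(\sigma,\sigma')=\frac{\sigma\cdot\sigma'}N .
\]
The spin-glass phase is $\beta>1$. For $0<q<1$ we study
\begin{equation}
P_N(\beta,\beta';q)=\E\,G_\beta\otimes G_{\beta'}(R\ge q),\qquad
\Delta_N(\beta,\beta';q)=-\log P_N(\beta,\beta';q).
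\end{equation}
The probability of $|R|\ge q$ is $2P_N$, so $\Delta_N\ge\log2$.

Rizzo and Crisanti \cite{RC} found by the replica method that, near the
critical point, imposing an overlap $q$ costs a free energy
$\frac{12}{35}|q|^7(T_1-T_2)^2$ per spin. In that computation $N\to\infty$ at
fixed temperatures. If it could be extrapolated to temperatures that approach
each other as $N$ grows, the scaling variable would be $N(T_1-T_2)^2$. The
extrapolation is not automatic. At the presumed threshold the total cost is of
order one, while the standard deviation of $\log Z_\beta$ grows as a power of
$N$ \cite{AL2}. The same scale is suggested by the energy-entropy argument of
\cite{BMFH}. Krzakala and Martin \cite{KM} found of order $\sqrt N$ level
crossings in a model with random energies and entropies, and Billoire
\cite{Bil} studied the finite-size scaling in the SK model numerically.

Rigorous results on chaos at fixed temperatures were first obtained for certain
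mixed $p$-spin models \cite{CP,Pan16,BSZ}. The result closest to ours is that
of Aronow and Lopatto \cite{AL1}. Using Lopatto's description of the Parisi
measure \cite{Lop}, they proved that in the SK model
$P_N(\beta,\beta';q)\to0$ for every fixed $\beta\ne\beta'$.

Here the difference may depend on $N$ in any way. We shall prove that for every
nondegenerate compact interval $I\subset(1,\infty)$, every small $q>0$ and all
large $N$,
\begin{equation}
c\,(1+N\delta^2)\le\int_I\Delta_N(\beta,\beta+\delta;q)\,d\beta
\le C\,(1+N\delta^2),\qquad 0\le\delta\le1 .
\label{main}
\end{equation}
The constants $c,C>0$ depend only on $I$ and $q$. The upper bound holds at each
temperature, whereas the lower bound is proved only on average over the
temperature. The full statements are Theorems \ref{T1} and \ref{T2}.

The proof avoids computing free energies to precision one. If there were no
chaos at some scale $\delta\gg N^{-1/2}$, we could cross a temperature interval
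by a chain of correlated equilibrium configurations, changing the couplings
only slightly. Ultrametricity would keep the two ends of the chain correlated,
and this is incompatible with an extensive cost at fixed temperatures.

\section{The variational equations}

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ and
may change from line to line.

\subsection{One system}

Let $F_N(\beta)=N^{-1}\E\log Z_\beta$. Let $\mu_\beta$ be the Parisi measure and
$\gamma(s)=\beta\mu_\beta[0,s]$. With primes denoting derivatives in $y$, define
\[
\partial_s\Phi+\tfrac12(\Phi''+\gamma\Phi'^2)=0,\qquad
\Phi(1,y)=\beta^{-1}\log2\cosh\beta y,\qquad u=\Phi' .
\]
Then $F_N\to F=\beta[\Phi(0,0)-\frac12\int_0^1s\gamma\,ds]$ \cite{GT}. The
measure $\mu_\beta$ is unique, hence weakly continuous in $\beta$. The function
$u$ is odd, $u'>0$, and the $y$-derivatives of $u$ are bounded, locally
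uniformly in $\beta$ \cite{AC}. Moreover $1-u(0,y)\asymp e^{-2\beta y}$ for
$y\ge0$ (Lemma 2.3 of \cite{AL1}) and $u'''(0,0)<0$ (Lemma 4.4 of \cite{Pei}).

Let $dX_s=\gamma u(s,X_s)ds+dB_s$ with $X_0=0$. Expectations of $u$ and its
derivatives are taken at $(s,X_s)$. The process $u(s,X_s)$ is a martingale, and
$\frac{d}{ds}\E u^2=\E u'^2$. We use three results from recent preprints, each
valid for every $\beta>1$.

(P1) The support of $\mu_\beta$ is $[0,q_\beta]$ with $0<q_\beta<1$, and
$\gamma$ is smooth on $[0,q_\beta)$ \cite{Lop}. On that interval
\begin{equation}
\E u^2=s,\qquad \E u'^2=1,\qquad \E u''^2=2\gamma\,\E u'^3 .
\label{marg}
\end{equation}

(P2) The overlap array under $\E G_\beta^{\otimes\infty}$ converges in law to
that of the Ruelle cascade of $\mu_\beta$, with each replica multiplied by an
independent fair sign (Theorem 1.2 of \cite{AL1}). In particular, for
$s_1,\dots,s_k\in[0,q_\beta]$, every neighbourhood of the pattern $R_{0i}=s_i$,
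$R_{ij}=s_i\wedge s_j$ has probability bounded below as $N\to\infty$.

(P3) $F(\beta)-F_N(\beta)\le N^{-1/3}$ for $N\ge N_0(\beta)$ \cite{AL2}. For
instance, Theorem 1.5 of \cite{AL2} gives
$\PP(\log Z_\beta\ge NF)\ge\exp(-C_\beta N^{1/5})$, and Gaussian concentration
turns this into $F-F_N\le C_\beta N^{-2/5}$.

By weak continuity, $q_\beta$ and $\gamma(t)$ (for fixed $t>0$) are bounded away
from zero when $\beta$ ranges over a compact subset of $(1,\infty)$. The
derivatives of $\gamma$ on $[0,q_\beta)$ are also bounded uniformly there. To
see this, differentiate $\gamma=\E u''^2/2\E u'^3$ repeatedly by It\^o's formula
and use $\E u'^3\ge1$.

\subsection{Constrained systems}

Let $Z(Q)$ be the partition function of $n$ replicas at inverse temperatures
$\beta_1,\dots,\beta_n$ with overlap matrix exactly $Q$. Take a piecewise
linear matrix path $A(s)$, $0\le s\le S$, and a nondecreasing function $x(s)$
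such that
\[
A(0)=0,\quad \dot A\succeq0,\quad A_{ab}(S)=Q_{ab}\ (a\ne b),\quad
A_{aa}(S)\le1,\quad 0\le x\le\min_a\mu_{\beta_a}[0,A_{aa}(S)] .
\]
Define $f(s,y)$, $y\in\mathbb R^n$, by
\[
\partial_sf+\tfrac12\tr(\dot A\nabla^2f)+\tfrac12x\,\nabla f\cdot\dot A\nabla f=0,
\qquad f(S,y)=\sum_a\beta_a\Phi_a(A_{aa}(S),y_a),
\]
and put
\[
W=f-\sum_a\beta_a\Phi_a(A_{aa},y_a),\qquad m_a=u_a(A_{aa},y_a),\qquad
K_{ab}=\big[x\beta_a\beta_b-\delta_{ab}\beta_a\gamma_a(A_{aa})\big]\dot A_{ab}.
\]
Guerra's bound for coupled copies \cite{Tal} reads
\begin{equation}
\frac1N\E\log Z(Q)\le\sum_aF(\beta_a)+\cG,\qquad
\cG=W(0,0)-\frac12\int_0^S\tr(KA)\,ds .
\label{guerra}
\end{equation}
To obtain this form from the usual one, set the Lagrange multipliers to zero
and continue the path by raising the diagonal entries to $1$, with
$x=\mu_{\beta_a}[0,A_{aa}]$, in increasing order of $x$. Since the constraint is
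exact, there is no finite-size error.

The logarithm of the Gibbs probability of a fixed set is a $C\sqrt N$-Lipschitz
function of $J$. Hence, for $0<\kappa\le1$,
\begin{equation}
\cG+\sum_a\big(F(\beta_a)-F_N(\beta_a)\big)\le-\kappa
\quad\Longrightarrow\quad
\E\bigotimes_aG_{\beta_a}(R=Q)\le2e^{-c\kappa^2N}.
\label{prob}
\end{equation}
There are only polynomially many matrices $Q$ to sum over.

We need two formulas for $\cG$. Write $\beta m$ for the vector $(\beta_am_a)_a$.
The function $W$ vanishes at $s=S$ and solves
\begin{equation}
\partial_sW+\tfrac12\tr(\dot A\nabla^2W)
+x\,\nabla W\cdot\dot A(\beta m+\tfrac12\nabla W)+\tfrac12\,m\cdot Km=0 .
\label{W}
\end{equation}
Let $B$ now have independent Gaussian increments and covariance $A(s)$. By
It\^o's formula,
\begin{equation}
\cG=\frac12\int_0^S\tr(K\Gamma)\,ds,\qquad \Gamma=\E\,mm^T-A,
\qquad\text{along } dY=x\dot A(\beta m+\tfrac12\nabla W)ds+dB .
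\label{rep}
\end{equation}
If $x$ depends on a parameter $\theta$, differentiating the equation for $f$
gives
\begin{equation}
\partial_\theta\cG=\frac12\int_0^S\partial_\theta x\sum_{a,b}\dot A_{ab}
\big(\E\,\partial_af\,\partial_bf-\beta_a\beta_bA_{ab}\big)ds,
\qquad\text{along } dY=x\dot A\nabla f\,ds+dB .
\label{der}
\end{equation}
Both diffusions start at $0$. Along the second, $\nabla f$ is a martingale.

\subsection{The couplings given the replicas}

Conditionally on $\sigma^1,\dots,\sigma^n$, the law $\nu$ of $J$ has density
proportional to
\[
\exp\Big(-\tfrac12|J|^2+\sum_a\beta_aH(\sigma^a)-\sum_a\log Z_{\beta_a}\Big).
\]
Since $\log Z$ is convex in $J$, this law is more log-concave than the standard
Gaussian. It therefore satisfies the Poincar\'e inequality with constant one,
Gaussian concentration, and the transport inequality \cite{OV}. We use the last
in the following form: a probability measure $\nu'\le e^{\Delta}\nu$ can be
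coupled to $\nu$ so that
\begin{equation}
\E|J-J'|^2\le2\Delta .
\label{transport}
\end{equation}
Up to gauge transformations and permutations of sites, $\nu$ does not depend on
the configuration if $n=1$, and depends only on the overlap if $n=2$.

Let $e^{-NL}$ be the Gibbs probability of a fixed set of further replicas. For
$1/N\le\kappa\le1$,
\begin{equation}
\nu(e^{-NL})\ge e^{-\kappa N}\quad\Longrightarrow\quad
\nu(L\ge z)\le e^{-cz^2N}\ \text{ for all } z\ge C\sqrt\kappa .
\label{conc}
\end{equation}
Indeed $\nu(L\le2\kappa)\ge e^{-2\kappa N}$. Concentration gives first
$\nu(L)\le C\sqrt\kappa$, and then the tail bound.

\section{The $\beta_1=\beta_2$ case}

Our chains have many links, so we need ultrametricity with a quantitative error
and a very small probability of failure. An extensive cost for non-ultrametric
triples was found with replicas by Franz, Parisi and Virasoro \cite{FPV}. This
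section proves the version we need, Lemma \ref{Lfinite}.

\subsection{Constraints with a positive cost}

\begin{lemma}\label{Ltop}
For two replicas at $\beta$ with overlap $r>q_\beta$, there is a choice of
$(A,x)$ with $\cG<0$, locally uniformly in $r$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $X$ has density
$\exp(\gamma(s)\Phi(s,B_s)-\int_{[0,s]}\Phi(t,B_t)d\gamma(t))$ on $[0,s]$. For
$s\ge q_\beta$ we have $u=\tanh\beta y$. Therefore
\[
\E u'^2=2\beta^2e^{\beta^2(1-s)/2}\,\E\psi(B_{s-q_\beta}),\qquad
\psi(z)=\E\Big[e^{-\int\Phi(t,B_t)d\gamma(t)}\cosh^{-3}\beta(B_{q_\beta}+z)\Big].
\]
By Pr\'ekopa's theorem $\psi$ is log-concave. It is also even, so it is
nonincreasing in $|z|$. Thus $\E u'^2$ decreases strictly from the value $1$,
and $\E u^2<s$ for $s>q_\beta$.

Take $A_{ab}=s$ on $[0,r]$ and $x=\frac12\mu_\beta[0,s]+\theta1_{s>q_\beta}$. At
$\theta=0$ we have $f(s,y,y)=2\beta\Phi(s,y)$ and $\cG=0$. By (\ref{der}),
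$\partial_\theta\cG=2\beta^2\int_{q_\beta}^r(\E u^2-s)ds<0$ there.
\end{proof}

\begin{lemma}\label{Llocal}
Fix $t>0$ and a compact set of $\beta>1$. There are $\epsilon_0,c>0$ with the
following property. For three replicas at $\beta$ with
\[
Q_{23}=r,\quad Q_{13}=r+w_2,\quad Q_{12}=r+w_1,\qquad
r\ge t,\quad 0<w_2\le w_1\le\epsilon_0,\quad r+w_1+w_2<q_\beta,
\]
there is a choice of $(A,x)$ with $\cG\le-c\,w_1w_2^2$.
\end{lemma}

\begin{proof}
Use four stages with $\dot A=vv^T$:
\begin{center}
\begin{tabular}{cccc}
stage\quad & $v$ & \quad duration\quad & $\beta x$\\ \hline
0 & $(1,1,1)$ & $r$ & $\gamma(A_{22})/3$\\
1 & $(1,1,0)$ & $w_1/2$ & $\gamma(A_{22})/2-\theta$\\
2 & $(1,0,1)$ & $w_2$ & $\gamma(A_{22})/2$\\
3 & $(1,1,0)$ & $w_1/2$ & $\gamma(A_{22})/2+\theta$
\end{tabular}
\end{center}
Put $\varepsilon=w_1+w_2$. The path is admissible for all $w_1,w_2,\theta\ge0$
below a uniform constant, provided $\varepsilon<q_\beta-r$. On this domain
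$\cG(w_1,w_2,\theta)$ is smooth, with uniformly bounded derivatives. To see
this, rescale each stage to unit duration. Each derivative of $f$ in the
parameters then solves a linear equation with bounded coefficients and source,
and the maximum principle applies.

Let $\lambda=\E u''^2=2\gamma\E u'^3$ at $s=r$, so that $\lambda\ge2\gamma(t)$.
We claim that
\begin{equation}
\cG=\partial_\theta\cG=\partial_{w_2}\cG=0\quad\text{when }w_2=\theta=0,
\label{claimA}
\end{equation}
and that, as $\varepsilon\to0$,
\begin{equation}
\cG(w,0)=o(\varepsilon^3),\qquad
\partial_\theta\cG(w,0)=-\tfrac18\beta\lambda w_1^2w_2+o(\varepsilon^3),\qquad
\partial_\theta\cG(w,\theta)=o(\varepsilon^2).
\label{claimB}
\end{equation}
These relations identify Taylor coefficients. With the bounds on derivatives
they give, uniformly,
\[
|\cG(w,0)|\le Cw_2^2\varepsilon^2,\qquad
\partial_\theta\cG(w,0)\le-\tfrac18\beta\lambda w_1^2w_2+Cw_2\varepsilon^3,\qquad
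|\partial_\theta^2\cG|\le C\varepsilon^3 .
\]
For $w_2\le w_1\le\epsilon_0$ it follows that
$\cG\le Cw_1^2w_2^2-c\theta w_1^2w_2+C\theta^2w_1^3$. Taking $\theta$ to be a
small multiple of $w_2/w_1$, and then $\epsilon_0$ small, proves the lemma.

It remains to prove the claims. Let $d_2=(1,-1,0)$ and $d_3=(1,0,-1)$. In stages
1--3, call the replica $j$ that moves together with replica 1 its partner. At
$\theta=0$ we have $K=-\frac12\beta\gamma(A_{22})d_jd_j^T+O(\varepsilon)$. The
error is zero in stage 1 and $O(w_2)$ in stage 3. In stages 0 and 1 the moving
coordinates coincide, so $\tr(K\Gamma)=0$.

{\em Proof of (\ref{claimA}).} If $w_2=\theta=0$, then $W$ vanishes on the
subspace in which $Y$ moves. After stage 0, both diffusions are therefore
$Y=(X_{A_{22}},X_{A_{22}},X_r)$. So $\Gamma=0$, and (\ref{rep}), (\ref{der}) give
$\cG=\partial_\theta\cG=0$.

Now keep $\theta=0$ and let $w_2\to0$. Then $\Gamma=o(1)$, so stage 2 contributes
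$o(w_2)$ to (\ref{rep}). During stage 3, $Y_1-Y_2$ is constant and equals
$\sqrt{w_2}\,g+O(w_2)$. Here $g$ is the normalized noise of stage 2, which is
independent of the limiting process $X$. Since $\E u'^2=1$, we get
$d_2\cdot\Gamma d_2=\E(m_1-m_2)^2-w_2=o(w_2)$. Thus $\cG=o(w_2)$.

{\em Proof of (\ref{claimB}).} First take $\theta=0$ and write $\gamma=\gamma(r)$.
Random errors are measured in $L^p$, for any fixed $p$. In stages 1--3, $W$ and
its $y$-derivatives are $O(\varepsilon)$. Hence (\ref{W}) gives, also after
differentiation in $y$,
\begin{equation}
W=-\tfrac14\beta\gamma\big[\ell_2(m_1-m_2)^2+\ell_3(m_1-m_3)^2\big]+O(\varepsilon^2),
\label{Wexp}
\end{equation}
where $\ell_j$ is the remaining time during which $j$ is the partner. In stage 0
the source in (\ref{W}) vanishes on the diagonal, so
$\dot A\nabla W=O(\varepsilon^2)$ there.

For either diffusion, the drift of a moving coordinate thus differs from that
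of $X$ by $O(\varepsilon^2)$ in stage 0, and by $O(\sqrt\varepsilon)$ afterwards.
So $Y_a$ is within $O(\varepsilon^{3/2})$ of a copy of $X_{A_{aa}}$. Put
$\chi_a=u'(A_{aa},Y_a)$ and $\tau_j=d_j\cdot Ad_j$. We have
$Y_1-Y_j=d_j\cdot B+O(\varepsilon)$. The variables $d_2\cdot B$ and $d_3\cdot B$
are independent of each other and of stage 0. Up to errors $o(\varepsilon)$, it
follows that
\begin{equation}
\E\chi_a^2=1,\qquad \E(\chi_1-\chi_j)^2=\lambda\tau_j,\qquad
2\gamma\,\E\chi_a(m_1-m_i)(m_1-m_j)=\delta_{ij}\lambda\tau_j .
\label{mom}
\end{equation}
When $j$ is the partner, with $b$ the Brownian motion driving the stage,
\[
dm_1=\chi_1\big(db-\tfrac\gamma2(m_1-m_j)ds\big)+O(\varepsilon)ds,\qquad
dm_j=\chi_j\big(db+\tfrac\gamma2(m_1-m_j)ds\big)+O(\varepsilon)ds .
\]
In particular $\Gamma=O(\varepsilon^{3/2})$. Let $i$ be the replica at rest. Up to
$o(\varepsilon)$,
\begin{align*}
\tfrac{d}{ds}\,d_j\cdot\Gamma d_j&=\E(\chi_1-\chi_j)^2-\gamma\E(\chi_1+\chi_j)(m_1-m_j)^2,\\
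\tfrac{d}{ds}\,d_i\cdot\Gamma d_i&=\E\chi_1^2-1-\gamma\E\chi_1(m_1-m_i)(m_1-m_j).
\end{align*}
By (\ref{mom}) both derivatives are $o(\varepsilon)$. Both quantities vanish at
the end of stage 0. Hence $\tr(K\Gamma)=o(\varepsilon^2)$, which gives the first
relation in (\ref{claimB}).

For the other two, let $e=(1,1,0)$ and $V=\E(e\cdot\nabla f/\beta)^2-e\cdot Ae$.
By (\ref{der}) and the martingale property,
\[
\partial_\theta\cG=\frac\beta2\Big(\int_{\text{stage 3}}V-\int_{\text{stage 1}}V\Big),
\qquad \dot V=\E(e\cdot\nabla^2f\,v/\beta)^2-(e\cdot v)^2 .
\]
For every $\theta$ we have $\nabla^2f/\beta=u'(r,X_r)\,\mathrm{Id}+o(1)$ in stages
1--3. Thus $\dot V=o(1)$, which gives the third relation. At $\theta=0$,
(\ref{Wexp}) gives
\[
\nabla^2f/\beta=\mathrm{diag}(\chi)
-\tfrac\gamma2\chi_1^2(\ell_2d_2d_2^T+\ell_3d_3d_3^T)+o(\varepsilon).
\]
Up to $o(\varepsilon)$, the values of $\dot V$ in stages 1, 2 and 3 are therefore
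\[
\E(2\chi_1-\tfrac\gamma2w_2\chi_1^2)^2-4=-\lambda w_2,\qquad
\E\chi_1^2-1=0,\qquad
\E(\chi_1+\chi_2)^2-4=-\lambda w_2 .
\]
Between corresponding times of stages 1 and 3, $V$ thus drops by
$\lambda w_1w_2/2+o(\varepsilon^2)$. This gives the second relation.
\end{proof}

\subsection{Constraints without cost}

We next exclude large violations of ultrametricity. Duplicating replicas and
taking barycentres is Panchenko's idea \cite{Pan13}. The vectors $M_s$ below are
the ancestor states of \cite{MV}.

Give each replica a temperature. Call a matrix $Q$ {\em costless} if, for every
$\epsilon>0$ and infinitely many $N$, the overlap matrix is within $\epsilon$ of
$Q$ with mean probability at least $e^{-\epsilon N}$. The costless matrices form
a closed set. A compact set that contains none of them has probability at most
$e^{-cN}$ for large $N$.

Such a bound is locally uniform in the temperatures. Indeed, outside an event
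of probability $e^{-N}$ we have $\|J\|_{\rm op}\le C\sqrt N$, and so
$\max|H|\le CN$. Changing $\beta$ by $\epsilon$ then changes each Gibbs weight by
a factor at most $e^{C\epsilon N}$.

Call a family of unit vectors in a Hilbert space costless if all its finite
Gram matrices are. Changing the sign of a member preserves this property. Let
$\xi$ be a member at inverse temperature $\beta$. The family can be enlarged in
two ways. By compactness, it suffices to check each for finitely many vectors.

{\em Copies.} We can add infinitely many vectors at $\beta$ that have the same
scalar products as $\xi$ with the other old members. This follows from Jensen's
inequality and pigeonholing on the overlaps among the copies.

{\em Spines.} We can add vectors $\rho_s$, $0\le s\le q_\beta$, at $\beta$, with
$\rho_s\cdot\xi=s$ and $\rho_s\cdot\rho_{s'}=s\wedge s'$ for $s\ne s'$. If
$\zeta$ is a given second member at $\beta$ and $b=\xi\cdot\zeta\ge0$, we can
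also require $\rho_s\cdot\zeta=s\wedge b$.

To prove this, note that $b\le q_\beta$ by Lemma \ref{Ltop}. Along a
subsequence, the old pattern occurs with probability $e^{-o(N)}$ with some exact
value $b_N\to b$ of the overlap of the pair. By (P2), the pattern formed by the
pair and the new vectors also has probability $e^{-o(N)}$. In the latter we can
make the overlap of the pair equal to $b_N$ by flipping $o(N)$ spins. This
operation is $e^{o(N)}$-to-one, and it changes the energy by $o(N)$ when
$\|J\|_{\rm op}\le C\sqrt N$. Now apply (\ref{conc}) to the pair. For each
$\epsilon>0$, except with probability $e^{-c\epsilon^2N}$, the required extensions
of the pair have Gibbs mass at least $e^{-\epsilon N}$. The exception is
negligible compared with $e^{-o(N)}$. Pigeonholing on the remaining overlaps
completes the proof. Without $\zeta$, apply (\ref{conc}) to one replica.

Given a spine, let $M_s$ be the weak limit of $\rho_{s'}$ as $s'\to s$, $s'\ne s$.
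Then $M_s\cdot M_{s'}=s\wedge s'$. So $M_s$ is a continuous curve with $M_0=0$,
and $M_s\cdot\xi=s$. Add copies of $\xi$ and let $\bar\xi$ be a weak limit of
them. Lemma \ref{Ltop} gives $|\bar\xi|^2\le q_\beta$, while
$\bar\xi\cdot M_{q_\beta}=q_\beta=|M_{q_\beta}|^2$. Hence $\bar\xi=M_{q_\beta}$,
and
\begin{equation}
M_{q_\beta}\cdot\zeta=\xi\cdot\zeta\quad
\text{for every member $\zeta\ne\xi$, at any temperature.}
\label{top}
\end{equation}

\begin{lemma}\label{Lultra}
If $(\xi,\zeta,\zeta')$ is a costless triple at one temperature and
$\xi\cdot\zeta,\ \xi\cdot\zeta'\ge t>0$, then $\zeta\cdot\zeta'\ge t$.
\end{lemma}

\begin{proof}
We first show that in every costless family at $\beta$, for every spine of $\xi$
and every other member $\zeta$ with $b=\xi\cdot\zeta>0$,
\begin{equation}
\phi(s):=M_s\cdot\zeta=b\qquad(b\le s\le q_\beta).
\label{spine}
\end{equation}
Fix $t_0>0$, consider $b>t_0$, and take $\epsilon_0$ from Lemma \ref{Llocal} for
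$t_0$. For $s<s'$, the three overlaps $s,\phi(s),\phi(s')$ are costless, being
limits of costless ones. By Lemma \ref{Llocal} with $w_2=|\phi(s)-\phi(s')|$, the
continuous function $\phi$ is locally constant on the open set
\[
\{s<q_\beta:\ t_0<\phi(s)<s<\phi(s)+\epsilon_0\}.
\]
So if $\phi(r)=b$ for some $r\le q_\beta$ with $b\le r<b+\epsilon_0$, then $\phi=b$
on $[b,r]$. With (\ref{top}), this proves (\ref{spine}) for $b>q_\beta-\epsilon_0$.

Suppose (\ref{spine}) holds for all $b>r$. Applying it to the vectors of a
second spine of $\xi$ gives $M_s\cdot M'_s=s$, that is $M_s=M'_s$, for $s\ge r$.
If $r-\epsilon_0<b\le r$, add a spine with $M'_s\cdot\zeta=s\wedge b$. Then
$\phi=b$ on $[r,q_\beta]$, hence on $[b,q_\beta]$. By induction, (\ref{spine})
holds for $b>t_0$, and $t_0$ is arbitrary.

Thus the curve $M_s(\xi)$ does not depend on the spine. Choosing a spine adapted
to $\pm\zeta$, we get
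\begin{equation}
M_s(\xi)\cdot\zeta=\mathrm{sign}(\xi\cdot\zeta)\,(s\wedge|\xi\cdot\zeta|).
\label{anc}
\end{equation}
Now let $\xi\cdot\zeta\ge t$. Apply (\ref{anc}) to $M_t(\zeta)$ and the vectors of
a spine of $\xi$ adapted to $\zeta$. This gives $M_t(\zeta)\cdot M_t(\xi)=t$, so
$M_t(\zeta)=M_t(\xi)$. Therefore $M_t(\zeta)\cdot\zeta'=t$, and (\ref{anc}) gives
$\zeta\cdot\zeta'\ge t$.
\end{proof}

\subsection{Finite sizes}

\begin{lemma}\label{Lfinite}
Let $I_0\subset(1,\infty)$ be a nondegenerate compact interval, and let
$0<3q<\inf_{I_0}q_\beta$. There are a nondegenerate interval $I'\subset I_0$ and
constants $c>0$, $0<h\le q/10$ such that, for large $N$, all $\beta\in I'$,
$r\in[q-h,q]$ and $N^{-1/20}\le\epsilon\le1$,
\[
\E G_\beta^{\otimes3}(R_{12}\ge r,\ R_{13}\ge r,\ R_{23}\le r-\epsilon)
\le e^{-c\epsilon^{12}N}.
\]
\end{lemma}

\begin{proof}
Take $\epsilon_0\le q$ from Lemma \ref{Llocal} with $t=q/2$. Put $h=\epsilon_0/10$
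and $\mathcal I=[q+3h,q+4h]$. The sets
\[
\{\beta\in I_0:\ F-F_N\le N^{-1/3}\text{ and }
\E G_\beta^{\otimes2}(R\in\mathcal I)\ge1/N\text{ for all }N\ge n\}
\]
are closed. By (P1)--(P3) they cover $I_0$. By Baire's theorem one of them
contains an interval $I'$.

Call a triple {\em gross} if two of its overlaps are at least $q/2$ and the third
is at least $h$ below both. By Lemma \ref{Lultra} this has probability at most
$e^{-cN}$, uniformly on $I_0$. Call a triple {\em locally bad} if its overlaps lie
in $[q-3h,q+6h]$ and the two smallest differ by at least $\epsilon/2$. By Lemma
\ref{Llocal} and (\ref{prob}), this has probability at most $e^{-c\epsilon^6N}$
on $I'$.

Consider a triple in the event of the lemma that is not gross. By symmetry
assume $R_{12}\ge R_{13}$. Then $R_{13},R_{23}\in[q-2h,q+h]$. If $R_{12}\le q+6h$,
the triple is locally bad. Let $\mathcal B$ be the remaining event, and add a
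fourth replica with $R_{14}\in\mathcal I$. Unless some triple is gross,
\[
q+2h<R_{24}<q+5h,\qquad q-2h<R_{34}<q+2h .
\]
Since $R_{13}-R_{23}\ge\epsilon$, one of the triples $(1,3,4)$ and $(2,3,4)$ is
then locally bad. With $e^{-NL}=G_\beta(R(\sigma^1,\cdot)\in\mathcal I)$, we obtain
\[
\E G_\beta^{\otimes3}\big(1_{\mathcal B}\,e^{-NL}\big)\le e^{-c_1\epsilon^6N}.
\]
By (\ref{conc}) with $\kappa=N^{-1}\log N$, we have $L\le c_1\epsilon^6/2$ except
with probability $e^{-c\epsilon^{12}N}$. The lemma follows.
\end{proof}

\section{The $\beta_1\neq\beta_2$ case}

\subsection{Perturbative expansion}

At fixed temperatures we need only that the cost computed in \cite{RC} is
positive. Rank-one trial paths of the kind used below go back to Panchenko and
Talagrand's work on spherical models \cite{PT}.

\begin{lemma}\label{Lfixed}
For $q>0$ and large $N$ we have $P_N(\beta_1,\beta_2;q)\le e^{-cN}$, uniformly on
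compact sets of pairs $\beta_1\ne\beta_2$ in $(1,\infty)$.
\end{lemma}

\begin{proof}
It suffices to show that no positive overlap is costless for a fixed pair of
temperatures. Suppose $(\xi,\zeta)$ is costless with $\xi\cdot\zeta=r>0$, and add
a spine of $\xi$. By (\ref{top}), $M_s\cdot\zeta$ runs continuously from $0$ to
$r$, and all its values are costless. It is therefore enough to make $\cG<0$
for small overlaps.

Choose $v_1,v_2>0$ with $v_1^2u_1'''(0,0)=v_2^2u_2'''(0,0)$, and put
\[
U_a(s,z)=v_a^{-1}u_a(v_a^2s,v_az),\qquad g_a(s)=v_a^2\gamma_a(v_a^2s).
\]
Then $\partial_sU_a+\frac12U_a''+g_aU_aU_a'=0$. For small $s$, the identities
(\ref{marg}) hold for $(U_a,g_a)$ along $dX^a=g_aU_a\,ds+dB$. In particular
$U_a'(0,0)=1$ and $g_a\asymp s$. We drive $X^1$ and $X^2$ by the same Brownian
motion.

Let $D=U_1-U_2$. The function $D(0,\cdot)$ is real analytic, because Duhamel's
formula for $U_a$, started at a small time $s_0$, is a contraction on bounded
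functions analytic in $|\mathrm{Im}\,z|<\sqrt{s_0-s}$. It is not identically
zero. Otherwise the limits at $+\infty$ would give $v_1=v_2$, and the rates of
approach to them would give $\beta_1=\beta_2$.

Give $z$ degree one and $s$ degree two. Since $D$ is odd in $z$, the lowest
nonzero part $D_0$ of its Taylor series at the origin has degree $2k+1$ for some
finite $k\ge1$. Put $\bar g(s)=\sup_{[0,s]}|g_1-g_2|$. Gronwall's lemma gives
$\|X^1_s-X^2_s\|_2\le C(s^{3/2}\bar g+s^{k+5/2})$. The last identity in
(\ref{marg}) then gives
\begin{equation}
g_1-g_2=\frac{\E[(U_1''+U_2'')D''](s,X^1_s)}{2\,\E U_1'^3}
+O(s^{k+1}+s^{3/2}\bar g).
\label{gdiff}
\end{equation}
The first term is $O(s^k)$, so $\bar g=O(s^k)$. Subtracting the equations for
$U_1$ and $U_2$ now shows that $\partial_sD_0+\frac12D_0''=0$. Hence
$D_0=\alpha s^{k+1/2}\mathrm{He}_{2k+1}(z/\sqrt s)$, where $\alpha\ne0$ and
$\mathrm{He}$ denotes a Hermite polynomial. Our choice of $v$ forces $k\ge2$.
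Then $\E B_sD_0''(s,B_s)=0$, and (\ref{gdiff}) improves to
\begin{equation}
g_1-g_2=O(s^{k+1}).
\label{gbetter}
\end{equation}

Take $A=s\,vv^T$ on $[0,S]$, so that the overlap is $v_1v_2S$. Define $x$ by
requiring the numbers $p_a=x\beta_av_a^2/g_a$ to sum to one. Equivalently,
$1/x=\sum_a1/\mu_{\beta_a}[0,v_a^2s]$. So $x$ is admissible, and
$p_1p_2/x\asymp1/s$. Put $\Xi=g_1U_1-g_2U_2$. On the line $y=vz$,
\[
m\cdot Km=-\frac{p_1p_2}x\,\Xi^2,\qquad \tr(KA)=-\frac{p_1p_2}x\,s(g_1-g_2)^2 .
\]
Formula (\ref{rep}) becomes
\begin{equation}
\cG=-\int_0^S\frac{p_1p_2}{2x}\Big\{g_1g_2\,\E D^2
+(g_1-g_2)\big[g_1(\E U_1^2-s)-g_2(\E U_2^2-s)\big]\Big\}ds,
\label{G2}
\end{equation}
with expectations along $dz=(p_1g_1U_1+p_2g_2U_2+\frac12x\partial_zW)ds+dB$.

By (\ref{gbetter}), $|\partial_z^j\Xi|\le Cs(\sqrt s+|z|)^{2k+1-j}$ for $j=0,1$.
Differentiating (\ref{W}) and using the Feynman-Kac formula, we get
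$|\partial_zW|\le CS^2(\sqrt S+|z|)^{4k+1}$. The drift of $z$ differs from
$g_aU_a$ by at most $|\Xi|+x|\partial_zW|$. Hence
$\|z_s-X_s^a\|_2=O(S^{k+5/2})$, and $\E U_a^2-s$ obeys the same bound. The second
term in (\ref{G2}) therefore contributes $O(S^{2k+9/2})$. In the first,
$\E D^2\ge cS^{2k+1}$ for $S/2\le s\le S$. Thus $\cG\le-cS^{2k+3}$ for small $S$.
\end{proof}

The case $k=2$ gives the seventh power of \cite{RC}.

\subsection{Chains of temperatures}

We come to the main result. Its point is that the constant does not depend on
the number of steps.

\begin{theorem}\label{T1}
Let $I\subset(1,\infty)$ be a compact interval, $0<q<1$ and $d>0$. There are
$c>0$ and $N_0$ such that, for all $N\ge N_0$, all $n$, and all
$\beta_0<\dots<\beta_n$ in $I$ with $\beta_n-\beta_0\ge d$,
\begin{equation}
\sum_{k=1}^n\sqrt{\Delta_N(\beta_{k-1},\beta_k;q)}\ \ge\ c\sqrt N .
\end{equation}
\end{theorem}

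The proof converts probabilities into distances, as in Marton's transport
method \cite{Mar}. It also uses the bisection of chains familiar from hyperbolic
geometry \cite{Gro}.

\begin{proof}
Since $\Delta_N$ increases with $q$, we may assume $3q<\inf_Iq_\beta$. Put
\[
\omega_k=\sqrt{\Delta_N(\beta_{k-1},\beta_k;q)/N}\ \ge\ \frac1{2\sqrt N}.
\]
Suppose that along a subsequence of $N$ there are chains with $\sum\omega_k\to0$.
Passing to a further subsequence, all the intervals $[\beta_0,\beta_n]$ contain a
fixed nondegenerate interval $I_0$. Take $I'$ and $h$ from Lemma \ref{Lfinite}.
Let $\eta_0\le|I'|$ be a small constant, fixed in Step 3. By Lemma \ref{Lfixed},
the largest step $\beta_k-\beta_{k-1}$ tends to zero. Keeping only part of the
chain, we may therefore assume
\begin{equation}
\beta_0,\dots,\beta_n\in I',\qquad \eta_0/4\le\beta_n-\beta_0\le\eta_0/2,\qquad
\sum\omega_k\to0 .
\label{setup}
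\end{equation}

{\em Step 1: a Markov chain of samples.} Let $\PP_\beta$ be the joint law of $J$
and of $\sigma$ drawn from $G_\beta=G_{\beta,J}$. Let $\pi_k$ be the law of
$(J,\sigma,\sigma')$ under $\E G_{\beta_{k-1}}\otimes G_{\beta_k}$, conditioned on
$R\ge q$. By gauge invariance, $\sigma$ is uniform under both $\pi_k$ and
$\PP_{\beta_{k-1}}$. So the law of $J$ given $\sigma$ under $\pi_k$ is at most
$e^{N\omega_k^2}$ times its law under $\PP_{\beta_{k-1}}$, and (\ref{transport})
applies. The same holds for $\sigma'$ and $\PP_{\beta_k}$.

Draw $(J_0,\sigma_0)$ from $\PP_{\beta_0}$. For $k=1,\dots,n$, proceed as follows,
with fresh randomness each time.
\begin{enumerate}
\item Given $(J_{k-1},\sigma_{k-1})$, draw $\tilde J_k$ from the first of the two
couplings.
\item Draw $\sigma_k$ from $G_{\beta_k,\tilde J_k}$ conditioned on
$R(\sigma_{k-1},\cdot)\ge q$. Call $p_k$ the Gibbs mass of this set.
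\item Given $(\tilde J_k,\sigma_k)$, draw $J_k$ from the second coupling.
\end{enumerate}
By induction, $(\tilde J_k,\sigma_{k-1},\sigma_k)$ has law $\pi_k$ and
$(J_k,\sigma_k)$ has law $\PP_{\beta_k}$. Moreover
\begin{equation}
\|J_{k-1}-\tilde J_k\|_{L^2},\ \|\tilde J_k-J_k\|_{L^2}\le\sqrt{2N}\,\omega_k,
\qquad \PP(p_k\le e^{-\kappa N})\le e^{-(\kappa-\omega_k^2)N}.
\label{step}
\end{equation}
The last bound holds because $(\tilde J_k,\sigma_{k-1})$ has density
$p_ke^{N\omega_k^2}$ with respect to $\PP_{\beta_{k-1}}$.

{\em Step 2: comparison with equilibrium in one sample.} Let $i<j<l$,
$\sum_{i<k\le l}\omega_k\le\eta$ and $0<\kappa\le1$. Let
$|\beta'-\beta_j|\le\kappa$ and $|\beta''-\beta_l|\le\kappa$. For every set
$\mathcal B$ of triples,
\begin{equation}
\PP\big((\sigma_i,\sigma_j,\sigma_l)\in\mathcal B\big)\le
\frac{C\eta^2}{\kappa^2}+3e^{-(\kappa-\eta^2)N}
+e^{C\kappa N}\,\E G_{\beta_i}\otimes G_{\beta'}\otimes G_{\beta''}(\mathcal B).
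\label{compare}
\end{equation}
To see this, let $E_j$ be the event that $|\tilde J_j-J_i|\le\kappa\sqrt N$,
$p_j\ge e^{-\kappa N}$ and $\max|H_{J_i}|\le CN$. Define $E_l$ likewise. By
(\ref{step}) and Chebyshev's inequality, the first two terms of (\ref{compare})
bound the probability that $E_j\cap E_l$ fails. The event $E_j$ is decided before
$\sigma_j$ is drawn. On it, the law of $\sigma_j$ given the whole past is at most
$e^{C\kappa N}G_{\beta',J_i}$. The same holds for $\sigma_l$ on $E_l$, with
$\beta''$. Integrating out $\sigma_l$ and then $\sigma_j$ proves (\ref{compare}).
The same argument gives the analogous bound for pairs.

{\em Step 3: the ends remain correlated.} Give step $k$ the length
$\omega_k+\beta_k-\beta_{k-1}$. For large $N$ the total length is at most $\eta_0$.
Suppose $i<j<l$ lie in a block of steps of length at most $\eta\le\eta_0$. Then
$\eta\ge1/(2\sqrt N)$. Use (\ref{compare}) with $\beta'=\beta''=\beta_i$ and
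$\kappa=\eta^{1/4}$, and Lemma \ref{Lfinite} with $\epsilon=\eta^{1/50}$. If
$\eta_0$ is small, then $c\epsilon^{12}\ge(C+1)\kappa$. For each $r\in[q-h,q]$ we
obtain
\begin{equation}
\PP\big(R(\sigma_i,\sigma_j)\ge r,\ R(\sigma_j,\sigma_l)\ge r,\
R(\sigma_i,\sigma_l)\le r-\eta^{1/50}\big)\le C\eta^{3/2}.
\label{triangle}
\end{equation}

Split the chain into a step containing its midpoint and the two blocks on either
side, which may be empty. Split each nonempty block in the same way. At depth $m$
there are at most $2^m$ blocks, each of length at most $\eta_m=2^{-m}\eta_0$. Put
\[
r_m=q-2\sum_{m'\ge m}\eta_{m'}^{1/50},
\]
and take $\eta_0$ small enough that $r_0\ge q-h$.

We show, from the deepest blocks upward, that the ends of each block of depth $m$
have overlap at least $r_m$. For an empty block the overlap is $1$. Otherwise let
the block run from $i$ to $l$, with middle step $k$. The overlaps
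$R(\sigma_i,\sigma_{k-1})$, $R(\sigma_{k-1},\sigma_k)$ and $R(\sigma_k,\sigma_l)$
are all at least $r_{m+1}$. Apply (\ref{triangle}) to $(i,k-1,k)$ and then to
$(i,k,l)$, omitting a triple if two of its indices coincide. Outside two events
of probability at most $C\eta_m^{3/2}$, this gives $R(\sigma_i,\sigma_l)\ge r_m$.

All the excluded events together have probability at most
$\sum_m2^{m+1}C\eta_m^{3/2}\le C\eta_0^{3/2}$. For small $\eta_0$ this is at most
$1/2$. Hence
\begin{equation}
\PP\big(R(\sigma_0,\sigma_n)\ge q/2\big)\ge\tfrac12 .
\label{ends}
\end{equation}

{\em Step 4: contradiction.} Apply the version of (\ref{compare}) for pairs to
$(\sigma_0,\sigma_n)$, with their true temperatures, with
$\eta=\sum\omega_k\to0$, and with $\kappa$ fixed. The probability in (\ref{ends})
is at most
\[
o(1)+e^{C\kappa N}P_N(\beta_0,\beta_n;q/2).
\]
By (\ref{setup}) and Lemma \ref{Lfixed}, this tends to zero if $\kappa$ is small.
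This contradicts (\ref{ends}).
\end{proof}

\subsection{The scaling variable}

\begin{theorem}\label{T2}
For all $N$, all $\beta,\beta'>0$ and $0<q<1$,
\begin{equation}
\Delta_N(\beta,\beta';q)\le
\frac{\log2+N(\beta-\beta')^2/4}{P_N(\beta,\beta;q)} .
\label{upper}
\end{equation}
In particular, for every $\beta>1$ there is no chaos when
$\beta'-\beta=O(N^{-1/2})$.

Now let $I=[\beta_-,\beta_+]$ with $1<\beta_-<\beta_+$. There is $q_0>0$ such
that, for $0<q\le q_0$ and large $N$, the following hold with constants depending
only on $I$ and $q$.
\begin{enumerate}
\item[(i)] Both inequalities in (\ref{main}) hold.
\item[(ii)] For each $0\le\delta\le1$, the set of $\beta\in I$ with
$P_N(\beta,\beta+\delta;q)\le e^{-cN\delta^2}$ has Lebesgue measure at least $c$.
\item[(iii)] There are $\beta_0<\dots<\beta_n$ in $I$, with $n\ge c\sqrt N$, such
that $P_N(\beta_i,\beta_j;q)\le e^{-(i-j)^2}$ for all $i,j$. Conversely, a subset
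of $I$ whose distinct points all satisfy $P_N\le c$ has at most $C\sqrt N$ points.
\item[(iv)] The internal energy satisfies
$cN\le\int_I\Var\langle H\rangle_\beta\,d\beta\le|I|N/2$.
\end{enumerate}
\end{theorem}

By monotonicity in $q$, the lower bound in (i), statement (ii) and the first half
of (iii) extend to every $0<q<1$.

\begin{proof}
Given $\sigma$, the Poincar\'e inequality bounds the variance of $H(\sigma)$ by
$N/2$. By gauge invariance, its conditional mean does not depend on $\sigma$.
Therefore
\begin{equation}
NF_N''(\beta)+\Var\langle H\rangle_\beta=\Var_{\PP_\beta}H(\sigma)\le N/2 .
\label{heat}
\end{equation}
The mean relative entropy of $G_\beta$ with respect to $G_{\beta'}$ is
$N[F_N(\beta')-F_N(\beta)-(\beta'-\beta)F_N'(\beta)]$. By (\ref{heat}) it is at
most $N(\beta-\beta')^2/4$. The entropy inequality
$\mathsf P(E)\log(1/\mathsf Q(E))\le\mathrm{KL}(\mathsf P|\mathsf Q)+\log2$ now
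gives (\ref{upper}).

By (P2), $\E\langle R^2\rangle_\beta=1-2F_N'(\beta)/\beta$ converges to
$\int s^2d\mu_\beta$, which is positive and continuous in $\beta$. Since $F_N'$ is
monotone, the convergence is uniform on $I$. Also
$2P_N(\beta,\beta;q)\ge\E\langle R^2\rangle_\beta-q^2$. So for small $q$,
\begin{equation}
\Delta_N(\beta,\beta+\delta;q)\le C(1+N\delta^2)\qquad(\beta\in I).
\label{upper2}
\end{equation}

(i) The upper bound follows from (\ref{upper2}). For the lower bound, let
$0<\delta\le|I|$ and $n=\lfloor|I|/\delta\rfloor$. Apply Theorem \ref{T1} on
$[\beta_-,\beta_++1]$, with $d=|I|/2$, to the chain $b,b+\delta,\dots,b+n\delta$.
Integrating over $b\in[\beta_-,\beta_-+\delta]$ gives
\[
\int_I\sqrt{\Delta_N(\beta,\beta+\delta;q)}\,d\beta\ge c\sqrt N\delta .
\]
For $\delta>|I|$ this follows from chains with one step. Now use the
Cauchy-Schwarz inequality and $\Delta_N\ge\log2$.

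(ii) This follows from (i) and (\ref{upper2}).

(iii) Let $\Lambda(\beta)$ be the infimum of $\sum\sqrt{\Delta_N}$ over increasing
chains from $\beta_-$ to $\beta$, with $\Lambda(\beta_-)=0$. For $\beta<\beta'$,
\[
\Lambda(\beta')-\Lambda(\beta)\le\sqrt{\Delta_N(\beta,\beta';q)},
\]
and $\Lambda(\beta_+)\ge c\sqrt N$ by Theorem \ref{T1}. Take a grid on $I$ of mesh
at most $N^{-1/2}$. By (\ref{upper2}), $\Lambda$ increases by at most a constant
$C_1$ from one grid point to the next. Let $\beta_j$ be the first grid point where
$\Lambda\ge j(C_1+1)$. There are at least $c\sqrt N$ such points. For $i<j$ they
satisfy $\beta_i<\beta_j$ and $\Lambda(\beta_j)-\Lambda(\beta_i)\ge j-i$, as
required. For the converse, (\ref{upper2}) bounds $P_N$ below for any two points
at distance at most $N^{-1/2}$.

(iv) The upper bound is (\ref{heat}). For the lower bound, take $q$ small and keep
every $k$th temperature in (iii), with $k$ a large constant. For two consecutive
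remaining temperatures $\beta<\beta'$, put $\varphi=\log Z_{\beta'}-\log Z_\beta$.
Then
\[
\E|\nabla_J\varphi|^2=\frac N2\,\E\big[\beta^2\langle R^2\rangle_{\beta}
+\beta'^2\langle R^2\rangle_{\beta'}
-2\beta\beta'\langle R^2\rangle_{\beta,\beta'}\big]\ge cN .
\]
The Hilbert-Schmidt norm of $\nabla_J^2\varphi$ is at most $CN$. If $a_m$ is the
squared norm of the Hermite component of $\varphi$ of degree $m$, these bounds
give $\sum ma_m\ge cN$ and $\sum m^2a_m\le CN^2$. By the Cauchy-Schwarz inequality,
$\Var\varphi=\sum_{m\ge1}a_m\ge c$. Since
$\varphi=\int_\beta^{\beta'}\langle H\rangle_b\,db$, Minkowski's inequality gives
$\int_\beta^{\beta'}(\Var\langle H\rangle_b)^{1/2}db\ge c$. Sum over the
$c\sqrt N$ intervals and apply the Cauchy-Schwarz inequality once more.
\end{proof}

\section{Conclusions}

In any temperature interval of the spin-glass phase, the equilibrium state of the
SK model is renewed a number of times of order $\sqrt N$. The quadratic dependence
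on the temperature difference, found in \cite{RC} near the critical point in the
thermodynamic limit, holds on average throughout the phase. It holds down to the
smallest possible scale, where the total cost is of order one. The associated
fluctuations of the internal energy are of order $\sqrt N$ on average, much larger
than those of the free energy \cite{AL2}.

Two questions remain open. First, for $\sqrt N\delta\to\infty$ we obtain chaos on
a set of temperatures of positive measure in every interval, but this set may
depend on $N$ and $\delta$. We expect chaos at every temperature, and have not
proved it. Second, our constants come partly from compactness arguments, so they
do not determine the dependence on $q$ in the finite-size regime.

\end{document}
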